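\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[square,comma,sort&compress,numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Wr}{\mathsf{Write}}
\newcommand{\Rd}{\mathsf{Read}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Existence and Non-existence of Optimal Controls for Recursive Control Problems Driven by G-Brownian Motion}
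\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We ask whether the supremum is attained when the solution of a BSDE driven by G-Brownian motion is maximized over quasi-continuous controls with values in a compact set. The coefficients are bounded, Lipschitz, and H\"older in time, and the diffusion coefficient is nondegenerate and uncontrolled. The answer depends on the state dimension $n$ and on the size of the volatility ambiguity. An optimal control exists, without convexity, if $n=1$, and for every $n$ if the ambiguity is below a threshold depending only on $n$. On the other hand, there are smooth problems with additive noise, concave in the control, that have no optimal control. They occur for every $n\geq3$ with large ambiguity, and with arbitrarily small ambiguity when $n$ is large. Existence rests on a quasi-continuous extension theorem for extreme martingale laws. Non-existence rests on a uniformly elliptic Markovian SDE with bounded drift, no solution of which is adapted to its own martingale part.
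\\\textbf{Keywords}:\ \ G-expectation, Backward SDEs, Optimal control, Quasi-continuity, Strong solutions.

\section{Introduction}
Peng's G-expectation \cite{Peng} models a Brownian motion $B$ whose covariance is only known to lie in a set $\Gamma$. It is the upper expectation over a non-dominated family $\cP$ of martingale laws \cite{DHP}. Backward equations driven by $B$ were solved by Hu, Ji, Peng and Song \cite{HJPS}.

Zheng, Bi and Zhang \cite{ZBZ} and Hu, Ji and Yang \cite{HJY} used these equations as recursive rewards. They maximized the reward over controls in the space $M_G^p$, proved the dynamic programming principle and derived the Bellman equation. Most later work concerns minimization, which is a min--max problem: see \cite{HJ} for dynamic programming, \cite{HJ2,LH} for maximum principles, and \cite{RC} for existence among relaxed controls.

The arguments of \cite{ZBZ,HJY} use nearly optimal controls, and leave open whether an optimal one exists. The question has a particular form for their problem. The reward is itself a supremum over $\cP$, so the Bellman equation selects both the control and the volatility as feedbacks of the state. Two obstacles separate this feedback from an admissible control. The control must be a function of the path of $B$, and it must be quasi-continuous. Without ambiguity, and with a nondegenerate uncontrolled diffusion coefficient, the first obstacle is removed by the theorem of Zvonkin and Veretennikov \cite{Zv,Ve} and the second is absent. Does existence survive volatility ambiguity?

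We answer this in terms of the state dimension $n$ and the ambiguity ratio $\kappa(G)$, the least $\kappa$ such that $\gamma\leq\kappa\gamma'$ for all $\gamma,\gamma'\in\Gamma$. The matrices in $\Gamma$ are positive definite throughout.
\begin{itemize}
\item Quasi-continuity is no obstacle. Under an extreme point of $\cP$, every progressive process with values in a compact set agrees almost everywhere with an admissible control with values in that set (Theorem \ref{ext}).
\item Let the coefficients be bounded, Lipschitz, and H\"older in time, with a nondegenerate uncontrolled diffusion coefficient. An optimal control exists if $n=1$, or if $\kappa(G)$ is below a constant $\kappa_n>1$ (Theorem \ref{exist}). No convexity is needed.
\item For $\Gamma=\{\varepsilon^2I\leq\gamma\leq I\}$ there are $C^\infty$ problems with dynamics $dX=ve_1dt+dB$, concave in $v$, that have no optimal control. This happens for all $n\geq3$ if $\varepsilon$ is small, and for every $\varepsilon<1$ if $n$ is large (Theorem \ref{nonexist}).
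\end{itemize}
Thus the best threshold is infinite for $n=1$, finite for $n\geq 3$, and tends to $1$ as $n\to\infty$. We do not settle the case $n=2$ with large ambiguity.

The third result comes from a Markovian SDE with bounded drift and uniformly elliptic diffusion whose solutions are not adapted to their own martingale part (Proposition \ref{hidden}). This is stronger than the absence of a strong solution, and we know of no earlier example. Tsirelson's drift \cite{Ts} is path dependent. The Markovian examples of Barlow \cite{Ba} and of Cox and Robinson \cite{CR} are martingales, so they coincide with their martingale parts. Hess-Childs and Rowan \cite{HR} use an unbounded drift of negative regularity. As in \cite{Ts,HR}, our hidden randomness enters at time $0+$, and as in \cite{HR} it is amplified through infinitely many scales. We also use von Neumann's majority scheme for reliable computation \cite{vN}. That small sets can strongly influence a nondivergence form diffusion is known from the work of Nadirashvili \cite{Na} and Safonov \cite{Sa}.

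Section 2 fixes the setting and states the results that we quote. Section 3 proves the extension theorem. Section 4 proves existence, and Section 5 constructs the counterexamples.

\section{Preliminaries}
\subsection{G-expectation and martingale laws}
Let $\Omega=C_0([0,T];\R^d)$, with canonical process $B$ and natural filtration $(\cF_t)$. Let $\Gamma$ be a compact convex set of positive definite $d\times d$ matrices, and $G(A)=\frac12\max_{\gamma\in\Gamma}\tr(\gamma A)$. We write $\hat E$ for the G-expectation. The spaces $L_G^p$ and $M_G^p$ are the completions of the Lipschitz cylinder variables and of the corresponding step processes under $(\hat E|\xi|^p)^{1/p}$ and $(\hat E\int_0^T|\eta_t|^pdt)^{1/p}$. Let $\cP$ be the set of laws under which $B$ is a martingale with $d\langle B\rangle_t=\gamma_tdt$ and $\gamma_t\in\Gamma$.

\begin{theorem}[\cite{DHP,DNS}]\label{rep}
The set $\cP$ is convex and weakly compact. For $\xi\in L_G^1$ the map $P\mapsto E_P[\xi]$ is continuous on $\cP$, and $\hat E[\xi]=\max_{P\in\cP}E_P[\xi]$.
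\end{theorem}

Under each $P\in\cP$, the G-stochastic integrals agree with the classical ones. We put $\hat E[\xi]=\sup_{P\in\cP}E_P[\xi]$ for all Borel $\xi\geq0$.

\begin{definition}
The ambiguity ratio is $\kappa(G)=\min\{\kappa\geq1:\gamma\leq\kappa\gamma'\text{ for all }\gamma,\gamma'\in\Gamma\}$.
\end{definition}

\subsection{The controlled forward and backward equations}
Let $V$ be a compact subset of a Euclidean space. The set $\cU$ of admissible controls consists of the $V$-valued processes in $M_G^p$. Since $V$ is bounded, $\cU$ does not depend on $p\geq1$. For $v\in\cU$ and $x\in\R^n$, consider, with summation over $i,j$,
\begin{align}
dX_t&=b(t,X_t,v_t)dt+h_{ij}(t,X_t,v_t)d\langle B^i,B^j\rangle_t+\sigma(t,X_t)dB_t,\quad X_0=x,\label{sde}\\
-dY_t&=f(t,X_t,Y_t,Z_t,v_t)dt+g_{ij}(t,X_t,Y_t,Z_t,v_t)d\langle B^i,B^j\rangle_t-Z_tdB_t-dK_t,\label{bsde}
\end{align}
where $Y_T=\Phi(X_T)$ and $K$ is a nonincreasing G-martingale with $K_0=0$. We assume:

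(H1) $h_{ij}=h_{ji}$ and $g_{ij}=g_{ji}$. All coefficients are bounded, uniformly Lipschitz in the variables other than $t$, and uniformly H\"older continuous in $t$.

(H2) $\sigma$ does not depend on $v$, and $\sigma\sigma^\top\geq\lambda I$ for some $\lambda>0$.

The system has a unique solution \cite{Peng,HJPS}. Put $J(x;v)=Y_0$ and $u(0,x)=\sup_{v\in\cU}J(x;v)$, and define $u(t,x)$ in the same way from time $t$. A control $v\in\cU$ is \emph{optimal at $x$} if $J(x;v)=u(0,x)$.

\begin{theorem}\label{hjb}
Under (H1) and (H2), $u$ is bounded, continuous and Lipschitz in $x$. It belongs to $C^{1,2}((0,T)\times\R^n)$, and satisfies $u(T,\cdot)=\Phi$ and
\begin{equation}\label{bellman}
\partial_tu+\max_{v\in V,\ \gamma\in\Gamma}\Big\{\tfrac12\tr(\sigma\gamma\sigma^\top D^2u)+\langle b+\gamma_{ij}h_{ij},Du\rangle+(f+\gamma_{ij}g_{ij})(t,x,u,\sigma^\top Du,v)\Big\}=0 .
\end{equation}
\end{theorem}

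In the viscosity sense this is the main result of \cite{ZBZ,HJY}. The regularity is the standard interior theory for convex uniformly parabolic equations \cite{Wa,CKS}. Namely, $Du$ is locally H\"older continuous, and once $u$ and $Du$ are regarded as coefficients, the Evans--Krylov--Schauder estimate applies.

\subsection{Two results on classical SDEs}
\begin{theorem}[{\cite[Chapter 2]{Kr}}]\label{krylov}
{\rm(i)} If $X$ is an It\^o process in $\R^n$ with bounded drift and bounded, uniformly positive definite covariance, then $E\int_0^T|F(t,X_t)|dt\leq C\|F\|_{L^{n+1}}$. The constant depends only on $n$, $T$ and these bounds.

{\rm(ii)} An SDE with bounded Borel coefficients and uniformly positive definite covariance has a weak solution.
\end{theorem}

\begin{theorem}[{\cite{LG}, \cite[Theorem IX.3.5]{RY}}]\label{legall}
Let $a(t,\omega,y)\in[\varepsilon,1]$ be progressive, with $\varepsilon>0$. Suppose that $|a(t,\omega,y)-a(t,\omega,y')|^2\leq|F(y)-F(y')|$ for a nondecreasing $F:\R\to\R$. Two processes that start at the same point and solve $dy=a(t,\omega,y)dW$ up to a stopping time, with the same $W$, coincide up to that time.
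\end{theorem}

The references state this for deterministic $a$ and bounded $F$. Their local time proof is unchanged for random $a$, and it localizes.

\section{Quasi-continuous Extension of Controls}
\begin{theorem}\label{ext}
Let $P$ be an extreme point of $\cP$, and let $w$ be a $V$-valued progressive process. There is $v\in\cU$ such that $v=w$, $dt\times P$-a.e.
\end{theorem}

The set $V$ may be disconnected, so we approximate with indicators. Let $\cA_t$ be the algebra generated by the sets $\{B_s\in[c,c')\}$, where $0<s\leq t$ and $[c,c')$ is a rectangle. It generates $\cF_t$. A step process is \emph{elementary} if, on each of its intervals $[t_k,t_{k+1})$, it takes finitely many values, each on a set in $\cA_{t_k}$. Elementary processes belong to $M_G^p$ by \cite{HWZ}; see also \cite[Theorem 8]{HJ}. Write
\[
\|\eta\|_P=E_P\int_0^T|\eta_t|dt,\qquad \|\eta\|_G=\sup_{Q\in\cP}\|\eta\|_Q .
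\]
We need two lemmas. The first is the argument of Douglas \cite{Do} and of Jacod and Yor \cite{JY}.

\begin{lemma}\label{douglas}
If $P$ is extreme in $\cP$, the variables $c+\int_0^TH\,dB$, with $c\in\R$ and $H$ elementary, are dense in $L^1(P)$.
\end{lemma}
\begin{proof}
Otherwise some nonzero $\zeta$ with $|\zeta|\leq1$ annihilates them. Then $(1\pm\zeta)P$ are probabilities under which $B$ is a martingale. They are absolutely continuous with respect to $P$, so they satisfy the constraint on $\langle B\rangle$ and lie in $\cP$. This contradicts extremality.
\end{proof}

\begin{lemma}\label{switch}
Let $P$ be extreme in $\cP$, let $v,w$ be elementary controls, and let $\delta>0$. There is an elementary control $v'$ with
\[
\|v'-v\|_G\leq\|w-v\|_P+\delta,\qquad\|v'-w\|_P\leq\delta .
\]
\end{lemma}
\begin{proof}
Put $\xi_t=\int_0^t|w_s-v_s|ds$, $c=E_P[\xi_T]$ and $D=\operatorname{diam}V$. Fix $\eta\in(0,1)$. Lemma \ref{douglas} gives an elementary integral $N=\int H\,dB$ with $E_P|c+N_T-\xi_T|\leq\eta^2$.

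Take a partition $(t_k)$ of mesh at most $\eta$ that contains the jump times of $v,w,H$ and satisfies $\hat E[\max_k|N_{t_{k+1}}-N_{t_k}|]\leq\eta$. This is possible by a fourth moment bound. Rounding and truncating the increments of $B$ gives finitely valued variables $\tilde N_k$, with level sets in $\cA_{t_k}$, such that $\tilde N_0=0$ and $\hat E[\max_k|\tilde N_k-N_{t_k}|]\leq\eta^2$.

Let $\tau$ be the first $t_k$ at which $\xi_{t_k}>c+\tilde N_k+2\eta$, and $\tau=T$ if there is none. Define $v'=w$ on $[0,\tau)$ and $v'=v$ afterwards. This control is elementary.

Since $\xi_t\leq E_P[\xi_T|\cF_t]$, the inequalities of Doob and Markov give $P(\tau<T)\leq2\eta$. Hence $\|v'-w\|_P\leq2\eta DT$. Next, $\tau>0$, and the stopping condition fails at the grid point before $\tau$. Therefore
\[
\xi_\tau\leq c+(2+D)\eta+N_\tau+\max_k|N_{t_{k+1}}-N_{t_k}|+\max_k|\tilde N_k-N_{t_k}| .
\]
The process $N$ is a martingale under \emph{every} $Q\in\cP$. So $\|v'-v\|_G=\sup_QE_Q[\xi_\tau]\leq c+(4+D)\eta$. Take $\eta$ small.
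\end{proof}

\begin{proof}[Proof of Theorem \ref{ext}]
Choose elementary controls $w^k$ with $\|w^k-w\|_P\leq2^{-k}$. They are obtained by approximating $w$ with elementary processes and projecting the values onto $V$. Put $v^0=w^0$, and let $v^{k+1}$ be given by Lemma \ref{switch} for $v^k$, $w^{k+1}$ and $\delta=2^{-k-1}$. Then $\|v^k-w^k\|_P\leq2^{-k}$ and $\|v^{k+1}-v^k\|_G\leq3\cdot2^{-k}$. Thus $v^k$ converges in $M_G^1$ to a $V$-valued process $v$, and $\|v-w\|_P=0$.
\end{proof}

\begin{remark}
Extremality cannot be dropped. Let $\Gamma=[1,2]$, let $P_a$ be the Brownian law with variance $a$, and put $P=\int_1^2P_a\,da$. The process $1_{\{\langle B\rangle_t>3t/2\}}$ has no extension, because $a\mapsto E_{P_a}\int_0^Tv_tdt$ is continuous for $v\in M_G^1$.
\end{remark}

\section{Existence of Optimal Controls}
\begin{theorem}\label{exist}
There are constants $\kappa_n\in(1,\infty]$, depending only on $n$, with $\kappa_1=\infty$ and the following property. If (H1) and (H2) hold and $\kappa(G)<\kappa_n$, then there is an optimal control at every $x\in\R^n$.
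\end{theorem}

We first prove a linear estimate, by a perturbation argument of Cordes type and, for $n=1$, Kruzhkov's doubling of variables. We then use it to recover the state from its martingale part.

\begin{lemma}\label{pde}
There are constants $\kappa_n\in(1,\infty]$, with $\kappa_1=\infty$, such that the following holds if $\sigma$ satisfies (H1), (H2) and $\kappa(G)<\kappa_n$. There are $\theta,\tau_0,C>0$ and $p>n+1$, with $p=2n+2$ if $n\geq2$, such that
\[
\|D^2\psi\|_p\leq C\|F\|_p,\qquad\|D\psi\|_\infty\leq C\tau^\theta(\|F\|_p+\|F\|_\infty)
\]
whenever $\tau\leq\tau_0$, $\gamma(t,x)$ is smooth and $\Gamma$-valued, $a=\sigma\gamma\sigma^\top$, and $\psi\in W^{1,2}_p$ is a bounded classical solution of
\[
\partial_t\psi+\tfrac12\tr(aD^2\psi)=-F\ \text{ on }[s,s+\tau]\times\R^n,\qquad\psi(s+\tau,\cdot)=0 .
\]
The constants do not depend on $\gamma$ or $s$.
\end{lemma}
\begin{proof}
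Let $n\geq2$ and $p=2n+2$. For the heat operator, $\|\partial_t\psi\|_p+\|D^2\psi\|_p\leq C(n)\|F\|_p$. By absorption, this estimate holds with a doubled constant for all coefficient fields between $\kappa_n^{-1}I$ and $\kappa_nI$, if $\kappa_n>1$ is close enough to $1$. This defines $\kappa_n$.

Fix $\gamma_0\in\Gamma$. Since $\sigma$ is uniformly continuous and $\kappa(G)<\kappa_n$, on every small enough cylinder we have $\kappa_n^{-1}a_0\leq a\leq\kappa_na_0$, where $a_0$ is the value of $\sigma\gamma_0\sigma^\top$ at the centre. Linear changes of variables and a partition of unity give
\[
\|\partial_t\psi\|_p+\|D^2\psi\|_p\leq C(\|F\|_p+\|D\psi\|_p+\|\psi\|_p).
\]
For small $\tau$ the last two terms are absorbed, by interpolation and $\|\psi\|_p\leq\tau\|\partial_t\psi\|_p$. Since $p>n+2$, the heat kernel representation gives $\|D\psi\|_\infty\leq C\tau^\theta\|\partial_t\psi+\frac12\Delta\psi\|_p$ with $\theta=\frac12-\frac{n+2}{2p}$.

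Let $n=1$, so that $0<a_-\leq a\leq a_+$ for constants $a_\pm$. The map that sends $\partial_t\psi+\frac12a_+\psi_{xx}$ to $\frac12a_+\psi_{xx}$ is bounded on every $L^p$ with $1<p<\infty$. By the Fourier transform its $L^2$ norm is at most $1$. By the Riesz--Thorin theorem, its $L^p$ norm times $1-a_-/a_+$ is less than $1$ for some $p>2$. Absorption gives the first estimate.

For the second, note that $|\psi|\leq\tau\|F\|_\infty$. On the strip $0\leq x-y\leq\sqrt\tau$, apply the maximum principle for $\partial_t+\frac12a(t,x)\partial_x^2+\frac12a(t,y)\partial_y^2$. It gives
\[
|\psi(t,x)-\psi(t,y)|\leq\|F\|_\infty\big((2+a_-^{-1})\sqrt\tau\,(x-y)-a_-^{-1}(x-y)^2\big),
\]
and the estimate follows with $\theta=1/2$.
\end{proof}

\begin{proposition}\label{adapted}
Let $\sigma$ and $G$ be as in Lemma \ref{pde}. Let $\beta(t,x)$ be bounded and Borel, and let $\gamma(t,x)$ be Borel and $\Gamma$-valued. Suppose that, on some filtered probability space, $M$ is a continuous martingale with $M_0=0$ and
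\begin{equation}\label{closed}
X_t=x+\int_0^t\beta(r,X_r)dr+\int_0^t\sigma(r,X_r)dM_r,\qquad\langle M\rangle_t=\int_0^t\gamma(r,X_r)dr .
\end{equation}
Then $X$ is adapted to the completed filtration of $M$.
\end{proposition}
\begin{proof}
We use Zvonkin's transformation \cite{Zv}, with the logarithmic functional of Crippa and De Lellis \cite{CD}; see \cite{Zh} for the Brownian case with Sobolev diffusion coefficients.

Let $\rho$ be the exit time of $X$ from the ball $\{|x|<R\}$. By mollification, choose smooth $\Gamma$-valued $\gamma^k$, and smooth uniformly bounded $\beta^k$ supported in $\{|x|\leq R+1\}$, which converge a.e.\ to $\gamma$ and $\beta$ on $\{|x|<R\}$. Put $a=\sigma\gamma\sigma^\top$ and $a^k=\sigma\gamma^k\sigma^\top$. On $[s,s+\tau]$ let $\psi^k$ be the $\R^n$-valued solution of
\[
\partial_t\psi^k+\tfrac12\tr(a^kD^2\psi^k)+(I+D\psi^k)\beta^k=0,\qquad\psi^k(s+\tau,\cdot)=0 .
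\]
By the Schauder and $L^p$ theories, it is classical with bounded derivatives and lies in $W^{1,2}_p$. Lemma \ref{pde} gives $\tau>0$, independent of $k$ and $s$, for which $|D\psi^k|\leq1/2$ and $\|D^2\psi^k\|_p\leq C$. So $\varphi^k(t,x)=x+\psi^k(t,x)$ is a uniformly bi-Lipschitz change of variables.

Put $S^k=D\varphi^k\sigma$. Define $X^k$ by $X^k_s=X_s$ and $d\varphi^k(t,X^k_t)=S^k(t,X^k_t)dM_t$. This is a Lipschitz SDE for $\varphi^k(t,X^k_t)$, so $X^k_t$ is a measurable function of $X_s$ and $M|_{[s,t]}$. Theorem \ref{krylov}(i) applies to $\varphi^k(t,X_t^k)$, and hence to $X^k$, uniformly in $k$.

By It\^o's formula, $\Delta_t=\varphi^k(t,X_t)-\varphi^k(t,X^k_t)$ satisfies
\[
d\Delta_t=\big(S^k(t,X_t)-S^k(t,X^k_t)\big)dM_t+r^k(t,X_t)dt,
\]
where $r^k=\frac12\tr((a-a^k)D^2\psi^k)+D\varphi^k(\beta-\beta^k)$. Since $p>n+1$, we have $r^k\to0$ in $L^{n+1}$ on $\{|x|<R\}$. Stop all processes at $\rho\vee s$. Then $e_k:=E\int|r^k(t,X_t)|dt\to0$ by Theorem \ref{krylov}(i).

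If $n=1$, then $d\langle\Delta\rangle\leq C_k\Delta^2dt$, so $\Delta$ has no local time at $0$. Tanaka's formula gives $E|\Delta_t|\leq e_k$.

If $n\geq2$, let $m^k$ be the Hardy--Littlewood maximal function in $x$ of $|D^2\psi^k|$. Then $(m^k)^2$ is bounded in $L^{n+1}$, and
\[
|S^k(t,x)-S^k(t,x')|\leq C|x-x'|\big(1+m^k(t,x)+m^k(t,x')\big).
\]
Also $|X-X^k|\leq2|\Delta|$. It\^o's formula and Theorem \ref{krylov}(i) give
\[
E\log(1+|\Delta_t|^2/\epsilon^2)\leq C+e_k/\epsilon ,
\]
with $C$ independent of $k$ and $\epsilon$. Take $\epsilon=e_k+1/k$.

In both cases $X^k_t\to X_t$ in probability on $\{\rho>t\}$. Iterating over intervals of length at most $\tau$, we find that $X_t$ agrees on $\{\rho>t\}$ with a function of $M|_{[0,t]}$. Let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Let $(v^*,\gamma^*)(t,x)$ be a Borel maximizer in \eqref{bellman}, and put $\beta=(b+\gamma^*_{ij}h_{ij})(t,x,v^*)$. Theorem \ref{krylov}(ii) and martingale representation on an extended space give a solution $(X,M)$ of \eqref{closed} with $\gamma=\gamma^*$. By Proposition \ref{adapted}, $X=\bar X(M)$ for a progressive process $\bar X$ on $\Omega$. The law $P^0$ of $M$ lies in $\cP$, and $(\bar X,B)$ solves \eqref{closed} under $P^0$.

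We replace $P^0$ by an extreme law. Let $\Omega_0$ be the Borel set on which $\bar X$ is continuous and the Riemann sums for $\int\sigma(r,\bar X_r)dB_r$ and $\langle B\rangle$ converge, at all rational times, to the values prescribed by \eqref{closed}. For a suitable sequence of partitions, $P^0(\Omega_0)=1$. By Choquet's theorem, $P^0$ is a mixture of extreme points of $\cP$, so some extreme $Q$ has $Q(\Omega_0)=1$. Then $(\bar X,B)$ solves \eqref{closed} under $Q$.

Theorem \ref{ext} gives $v\in\cU$ with $v_t=v^*(t,\bar X_t)$, $dt\times Q$-a.e. By uniqueness for Lipschitz SDEs, the solution of \eqref{sde} with this control equals $\bar X$, $Q$-a.s. By It\^o's formula and \eqref{bellman}, the bounded processes $\bar Y_t=u(t,\bar X_t)$ and $\bar Z_t=(\sigma^\top Du)(t,\bar X_t)$ solve \eqref{bsde} under $Q$ with $K=0$. The solution $(Y,Z,K)$ of the G-BSDE solves the same equation under $Q$ with $K$ nonincreasing.

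Subtract the two equations, linearize the generator, and remove the $Z$ term by Girsanov's theorem. This is allowed because $\Gamma$ is uniformly positive definite. We obtain $J(x;v)=Y_0\geq\bar Y_0=u(0,x)$.
\end{proof}

\section{Non-existence of Optimal Controls}
In this section $d=n$ and $\Gamma=\{\gamma:\varepsilon^2I\leq\gamma\leq I\}$ with $0<\varepsilon<1$. Thus $\kappa(G)=\varepsilon^{-2}$.

\begin{theorem}\label{nonexist}
There are $\varepsilon_0>0$ and integers $n_0(\varepsilon)$ with the following property. Suppose that
\[
\text{\rm(I)}\ \ n\geq3\text{ and }\varepsilon\leq\varepsilon_0,\qquad\text{or}\qquad\text{\rm(II)}\ \ n\geq n_0(\varepsilon).
\]
Let $T>0$ and $V=[-1,1]$. There are $C^\infty$ functions $f(t,x,v)$ and $g_{ij}(t,x)$, bounded with all their derivatives and with $f$ concave in $v$, such that the problem
\[
dX_t=v_te_1dt+dB_t,\qquad J(x;v)=\hat E\Big[\int_0^Tf(t,X_t,v_t)dt+\int_0^Tg_{ij}(t,X_t)d\langle B^i,B^j\rangle_t\Big]
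\]
has no optimal control at any $x$.
\end{theorem}

This is \eqref{sde}--\eqref{bsde} with $\Phi=0$, and (H1), (H2) hold. We will deduce the theorem from the following statement.

\begin{proposition}\label{hidden}
Under (I) or (II) there are Borel functions $\beta(t,x)\in[-1,1]$ and $\Sigma(t,x)$, a diagonal matrix with entries in $\{\varepsilon,1\}$, such that no weak solution of
\begin{equation}\label{main}
dX_t=\beta(t,X_t)e_1dt+dM_t,\qquad dM_t=\Sigma(t,X_t)dW_t,\qquad X_0=x,\quad M_0=0,
\end{equation}
is adapted to the completed filtration of $M$, for any $x\in\R^n$.
\end{proposition}

The idea is to hold $X^1$ where $\partial_1\beta>0$, so that the drift amplifies small shifts of $X^1$. To do so, the volatility must depend on $X^1$, and then $\langle M\rangle$ threatens to detect the shift. We avoid this by reading $X^1$ only during very short intervals. The readings are stored in the other coordinates and amplified there.

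\subsection{Writing and reading}
Write $x=(x_1,\by,\bz)\in\R\times\R^N\times\R^N$, and call $\by$ and $\bz$ the \emph{registers}. Any further coordinates have constant volatility and play no role. In case (I) we take $N=1$ and let $\varepsilon\to0$. In case (II) we fix $\varepsilon$ and let $N\to\infty$. In both cases we call this \emph{the limit}. The constants below are chosen before passing to the limit.

Time is divided into deterministic \emph{slots}. A coordinate is \emph{fast} if its volatility is $1$ and \emph{slow} if it is $\varepsilon$. Unless we say otherwise, coordinates are slow and $\beta=0$. Put $\sgn0=1$ and
\[
S_r(\by)=\frac1N\sum_{l=1}^N\sin(y_l/r).
\]
The sign of $S_r(\by)$ is the bit stored in $\by$ at scale $r$.

Let $\iota(x)\in\{\pm1\}$ be an \emph{input} that does not depend on $\by$. The slot $\Wr(\by,r,\iota)$ has length $Ar^2$. In it, each $y_l$ is slow where $\iota(x)\sin(y_l/r)\geq1/2$ and fast elsewhere. We define $\Wr(\bz,r,\iota)$ in the same way.

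In every slot that we use, each coordinate is of one of two kinds. Either it has constant volatility and a Lipschitz drift depending only on itself, or it has no drift and Theorem \ref{legall} applies to it once the coordinates of the first kind are known. So pathwise uniqueness holds, also up to stopping times, over any finite sequence of slots. By Theorem \ref{krylov}(ii) and the Yamada--Watanabe theorem in the form of \cite{Ka}, the solution there is a Borel function of its starting point and of the increments of $W$.

In the next three lemmas, probabilities are conditional on the past at the start of the time interval under discussion.

\begin{lemma}\label{register}
For $\eta\in(0,1)$ there are $c>0$ and $A\geq1$ with the following property. For every $A_1\geq1$, close enough to the limit, and for all $r>0$ and $i=\pm1$:

{\rm(W)} In $\Wr(\by,r,\iota)$, the probability that $\iota(X_t)=i$ throughout and $iS_r(\by)<c$ at the end is at most $\eta$.

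{\rm(S)} If $iS_r(\by)\geq c/2$ initially and $\by$ is slow for a time at most $A_1r^2$, then $iS_r(\by)>0$ throughout, except with probability at most $\eta$.
\end{lemma}
\begin{proof}
By scaling and symmetry, take $r=i=1$. While the input equals $1$, pathwise uniqueness identifies the $y_l$ with independent diffusions that are slow on $\mathcal T=\{\sin\geq1/2\}$ and fast elsewhere. It suffices to prove (W) for these diffusions.

In case (I), the gaps of $\mathcal T$ have length $4\pi/3$, so the mean hitting time of $\mathcal T$ is less than $5$. With $A=10/\eta$, the set $\mathcal T$ is reached by time $A$ with probability at least $1-\eta/2$. Restart at the hitting point $y_0$. One of the two intervals of length $1/4$ with endpoint $y_0$ lies in $\mathcal T$, say the right one. Stop $y$ at time $A$ or when $|y-y_0|=1/4$. It\^o's formula gives $E[((y-y_0)^+)^2]\leq\varepsilon^2A$. Since $y$ is a martingale,
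\[
E|y-y_0|=2E(y-y_0)^+\leq2\varepsilon\sqrt A .
\]
So $\sin y\geq1/4$ throughout, except with probability $8\varepsilon\sqrt A$. This proves (W) with $c=1/4$.

In case (II), the diffusion modulo $2\pi$ has an invariant density proportional to $\varepsilon^{-2}$ on $\mathcal T$ and to $1$ elsewhere. The mean of $\sin$ under this density is positive; call it $3c$. The difference of two independent copies is a martingale whose quadratic variation grows at rate at least $2\varepsilon^2$. So it hits $2\pi\mathbb Z$ in mean time at most $\pi^2/(2\varepsilon^2)$. By coupling, $E\sin y_l\geq2c$ at time $A$, from any starting point, if $A\geq\pi^2/(c\varepsilon^2)$. Chebyshev's inequality bounds the probability in (W) by $1/(Nc^2)$.

For (S), $e^{\varepsilon^2t/2}S_1(\by_t)$ is a martingale with quadratic variation at most $\varepsilon^2A_1e^{\varepsilon^2A_1}/N$. This tends to $0$ in the limit in both cases, and Doob's inequality concludes.
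\end{proof}

Fix $\eta\leq10^{-3}$, then $c$ and $A$, and then $L\geq4$ with $2\sqrt{8A}/(cL)\leq\eta$. We require $A_1\geq AL^6$. The registers have no drift and volatilities at most $1$. Hence, over any interval of length $\tau\leq8Ar^2/L^2$, the increment of $S_r(\bz)$ satisfies
\begin{equation}\label{perturb}
P\big(|\text{increment}|>c/2\big)\leq\frac{2\sqrt\tau}{cr}\leq\eta .
\end{equation}

Given an input $\iota$ that depends only on $x_1$, we define sequences of slots $\Rd_k(r)$ recursively. Let $\Rd_0(r)=\Wr(\by,r,\iota)$. With $r_j=rL^{1-j}$, the sequence $\Rd_{k+1}(r)$ is:
\begin{enumerate}
\item for $j=1,2,3$ in turn, $\Rd_k(r_4)$ followed by $\Wr(\bz,r_j,\sgn S_{r_4}(\by))$;
\item the slot $\Wr\big(\by,r,\sgn\sum_{j=1}^3\sgn S_{r_j}(\bz)\big)$.
\end{enumerate}
By induction, $\Rd_k(r)$ has length at most $3Ar^2$. Its volatility depends on $x_1$ only in $3^k$ slots, each of length $A(rL^{-3k})^2$. We call them the \emph{reading slots}.

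\begin{lemma}\label{read}
For all $k$, $r$ and $i=\pm1$, the probability that $\iota(X_t)=i$ throughout $\Rd_k(r)$ and $iS_r(\by)<c$ at its end is at most $14\eta$.
\end{lemma}
\begin{proof}
Call this event a failure. The case $k=0$ is (W). In $\Rd_{k+1}(r)$, at least two of the three copies of $\Rd_k(r_4)$ fail with probability at most $3(14\eta)^2\leq\eta$, by successive conditioning.

Suppose that the input is constantly $i$ and that the $j$th copy does not fail. Then the following statements hold in turn, each outside an event of probability at most $\eta$.
\begin{enumerate}
\item $iS_{r_4}(\by)>0$ throughout the next slot, by (S).
\item $iS_{r_j}(\bz)\geq c$ at the end of that slot, by (W).
\item $iS_{r_j}(\bz)\geq c/2$ at the start of the last slot, by \eqref{perturb}. Indeed, the time in between is at most $8Ar_j^2/L^2$.
\item $iS_{r_j}(\bz)>0$ throughout the last slot, by (S).
\end{enumerate}
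If this holds for two values of $j$, the input of the last slot is constantly $i$, and (W) applies. The total error is at most $\eta+12\eta+\eta$.
\end{proof}

\subsection{An expanding cycle}
Let $0<\ell\leq1$ and $\theta=x_1/\ell$. A \emph{cycle} of scale $\ell$ and depth $k$ has four stages:
\begin{itemize}
\item[(a)] a slot of length $A_0\ell^2$, in which $x_1$ is fast;
\item[(b)] $\Rd_k(\delta\ell)$, with input $\sgn\cos\theta$;
\item[(c)] a slot of length $\ell^2$, in which $x_1$ is slow if $S_{\delta\ell}(\by)\geq0$ and fast otherwise;
\item[(d)] a slot of length $\delta^2\ell^2$, in which $\beta=\sin\theta$.
\end{itemize}

The constants are chosen in the following order. In case (I) put $\bar\varepsilon=1/2$ and assume $\varepsilon\leq1/2$. In case (II) put $\bar\varepsilon=\varepsilon$. Let $q=(e^{-\bar\varepsilon^2/2}-e^{-1/2})/4$. Choose $A_0\geq1$ so that every Gaussian variable $\Theta$ of variance $A_0$ satisfies
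\begin{equation}\label{gain}
e^{-\bar\varepsilon^2/2}E(\cos\Theta)^+-e^{-1/2}E(\cos\Theta)^-\geq q .
\end{equation}
This is possible because both expectations tend to $1/\pi$ as $A_0\to\infty$, uniformly in the mean. Put $\eta=\min(10^{-3},q/120)$, and choose $c,A,L$ as above. Put $\delta=q/(68\sqrt A)$ and $A_1=\max(AL^6,\delta^{-2})$. Finally, go close enough to the limit for Lemma \ref{register} to hold. This defines $\varepsilon_0$ and $n_0(\varepsilon)$. None of these choices depends on $\ell$ or $k$.

\begin{lemma}\label{cycle}
Consider a cycle, and let $\xi=\int\partial_1\beta(t,X_t)dt$ over it.

{\rm(i)} We have $\int\sup_x|\partial_1\beta|dt\leq\ell$, $\int\sup_x|\partial_1^2\beta|dt\leq1$ and $E[\xi]\geq c_1\ell$, where $c_1=q\delta^2/2$.

{\rm(ii)} The probability that $X^1$ comes within distance $\varrho$ of $\ell(\frac\pi2+\pi\mathbb Z)$ during some reading slot is at most $3^k(2\varrho/\ell+4\sqrt AL^{-3k})$.
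\end{lemma}
\begin{proof}
At any time of stage (b), $\theta_t=X^1_t/\ell$ is Gaussian with variance at least $1$. So its density modulo $\pi$ is at most $1$. Its further displacement during a subinterval of (b) of length $\tau$ is independent of it, and has mean supremum at most $2\sqrt\tau/\ell$. Hence
\begin{equation}\label{near}
P\big(\dist(\theta_t,\tfrac\pi2+\pi\mathbb Z)\leq\alpha\text{ somewhere in the subinterval}\big)\leq2\alpha+4\sqrt\tau/\ell .
\end{equation}
Summing over the reading slots proves (ii).

The first two bounds in (i) are immediate. Let $\Theta$ be the value of $\theta_t$ at the end of (a), and let $\ell\zeta$ be the increment of $W^1$ over (c). Then $\zeta$ is standard normal and independent of $\Theta$. Put $\theta^*=\Theta+\varepsilon\zeta$ if $\cos\Theta\geq0$, and $\theta^*=\Theta+\zeta$ otherwise. By \eqref{gain}, $E\cos\theta^*\geq q$.

Consider the event that $\sgn\cos\theta_t$ is constant during (b) and equals $\sgn S_{\delta\ell}(\by)$ throughout (c). By \eqref{near}, Lemma \ref{read} and (S), its complement has probability at most $7\sqrt A\,\delta+15\eta$. On this event, for $t$ in (d), the difference $\theta_t-\theta^*$ consists only of the slow Brownian motion during (b) and (d) and the drift during (d). The mean absolute value of these terms is at most $\sqrt{3A+1}\,\delta+\delta^2\leq3\sqrt A\,\delta$. Therefore
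\[
E\cos\theta_t\geq q-30\eta-17\sqrt A\,\delta\geq q/2 .
\]
Integrate $\partial_1\beta=\ell^{-1}\cos\theta$ over (d).
\end{proof}

\subsection{Proofs of the main statements}
Put $\ell_j=j^{-2/3}$ and $k_j=\lceil\log_3j\rceil$. The cycle of scale $\ell_j$ and depth $k_j$ has length at most $(A_0+3A+2)\ell_j^2$, which is summable. For a large enough $j_0\geq2$ we can therefore place these cycles, $j\geq j_0$, on consecutive intervals $[t_{j+1},t_j)$ with $t_j\downarrow0$ and $t_{j_0}<T$. On the last slot $[t_{j_0},T]$, all coordinates are slow and $\beta=0$. This defines $\beta$ and $\Sigma$.

\begin{proof}[Proof of Proposition \ref{hidden}]
Let $(X,W)$ be a weak solution, and let $\xi_j$ be the variable of Lemma \ref{cycle} for cycle $j$. For $m>j_1\geq j_0$, let $E_m$ be the event that, for all $j_1\leq j\leq m$,
\begin{gather}
\dist\big(X^1_t,\ell_j(\tfrac\pi2+\pi\mathbb Z)\big)>j^{-4}\quad\text{in all reading slots of cycle }j,\label{miss}\\
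\sum_{l=j_1}^j\xi_l\geq c_1\sum_{l=j_1}^j\ell_l-1 .\label{grow}
\end{gather}
By Lemma \ref{cycle}(ii), \eqref{miss} fails in cycle $j$ with probability at most $18\sqrt A\,j^{-2}$. Next, centre each $\xi_l$ by its conditional mean, and sum in the order of time. If \eqref{grow} fails for some $j$, the resulting martingale reaches absolute value $1/2$. This has probability at most $4\sum_{l\geq j_1}\ell_l^2$. So we can fix $j_1$ such that $P(E_m)\geq3/4$ for all $m>j_1$.

Put $t^*=t_{j_1}$. Since $\sum_{l<j}\ell_l$ grows like $3j^{1/3}$, there is $\varrho>0$ such that
\begin{equation}\label{rho}
2\varrho\exp\Big(2-c_1\sum_{l=j_1}^{j-1}\ell_l\Big)<j^{-4}\qquad\text{for all }j\geq j_1 .
\end{equation}
Let $s_m$ be the end of stage (a) of cycle $m$. We will show that
\begin{equation}\label{claim}
P\big(|X^1_{t^*}-F|>\varrho/4\big)\geq1/16
\end{equation}
for every $m>j_1$ and every Borel function $F$ of $(M_t-M_{s_m})_{s_m\leq t\leq t^*}$. The $\sigma$-fields generated by these increments increase to $\sigma(M_t:t\leq t^*)$. By martingale convergence, \eqref{claim} implies that $X^1_{t^*}$ is not measurable for the completion of this $\sigma$-field, which proves the proposition.

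\emph{Step 1: shifts that do not change $M$.} Put
\[
\Lambda_t=\exp\int_{s_m}^t\partial_1\beta(r,X_r)dr,\qquad\Lambda=\Lambda_{t^*} .
\]
On $E_m$, for $t\geq s_m$ in cycle $j\geq j_1$, \eqref{grow} and \eqref{rho} give $2\varrho\Lambda_t/\Lambda<j^{-4}$. For $\alpha\in\R$, let $D^\alpha$ solve
\[
D^\alpha_t=\alpha+\int_{s_m}^t\big(\beta(r,X_r+D_r^\alpha e_1)-\beta(r,X_r)\big)dr .
\]
As long as $|D^\alpha|\leq j^{-4}$ in each cycle $j$, Lemma \ref{cycle}(i) shows that $D^\alpha_t/\alpha$ and $\partial_\alpha D^\alpha_t$ differ from $\Lambda_t$ by a factor at most $\exp(\sum_{j\geq2}j^{-4})<2$. A continuity argument now gives, on $E_m$ and for $|\alpha|\leq\varrho/\Lambda$,
\begin{equation}\label{shift}
|D^\alpha_t|<j^{-4}\ \text{ in cycle }j,\qquad\partial_\alpha D^\alpha_{t^*}\geq\Lambda/2 .
\end{equation}

The matrix $\Sigma$ depends on $x_1$ only in the reading slots. So \eqref{miss} and \eqref{shift} give $\Sigma(t,X_t+D_t^\alpha e_1)=\Sigma(t,X_t)$ on $[s_m,t^*)$. For each fixed $\alpha$, apply pathwise uniqueness up to the first time at which these two matrices differ. We conclude that, a.s.\ on $E_m\cap\{|\alpha|\leq\varrho/\Lambda\}$, the solution started from $X_{s_m}+\alpha e_1$ at time $s_m$, with the same $W$, is $X+D^\alpha e_1$ up to time $t^*$. It has the same increments of $M$ as $X$.

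\emph{Step 2: averaging over the shift.} Condition on $X_{t_{m+1}}$, on the coordinates of $X_{s_m}$ other than the first, and on the increments of $W$ after $s_m$. The conditional law $\mu$ of $\zeta=X^1_{s_m}$ is Gaussian with variance $A_0\ell_m^2$. The path of $X$ and the increments of $M$ on $[s_m,t^*]$ are now Borel functions of $\zeta$. Let $\mathcal N$ be the set of values of $\zeta$ for which $|X^1_{t^*}-F|>\varrho/4$.

Call $\zeta$ good if $E_m$ occurs and $\zeta$ is within two standard deviations of its mean. The unconditional probability that $\zeta$ is good is at least $1/2$. For good $\zeta$, put $I=(\zeta-\varrho/\Lambda,\zeta+\varrho/\Lambda)$. By Step 1 and Fubini's theorem, for almost every good $\zeta$ and almost every $\zeta+\alpha\in I$, replacing $\zeta$ by $\zeta+\alpha$ leaves $F$ unchanged and adds $D^\alpha_{t^*}$ to $X^1_{t^*}$. By \eqref{shift}, $I\setminus\mathcal N$ therefore has length at most $\varrho/\Lambda=|I|/2$.

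Since $\varrho/\Lambda<m^{-4}\leq m^{-3}\ell_m$ and $m\geq3$, the density of $\mu$ varies by a factor at most $2$ on $I$. Hence $\mu(\mathcal N\cap I)\geq\mu(I)/4$. Every compact subset of the union of these intervals is covered by finitely many of them, with no point in more than two. It follows that $\mu(\text{good})\leq8\mu(\mathcal N)$. Taking expectations proves \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonexist}]
In each slot, $\Sigma$ is a function of the signs of finitely many nonzero trigonometric polynomials $p_l(x)$. On that slot put
\[
w(t,x)=\omega(t)\prod_l\exp(-p_l(x)^{-2}),
\]
where $\omega\geq0$ is smooth and is positive exactly on the interior of the slot. Let $g(t,x)$ be the diagonal matrix with entry $w$ for fast coordinates and $-w$ for slow ones. Set
\[
f(t,x,v)=-2G(g(t,x))-w(t,x)\,(v-\beta(t,x))^2 .
\]
The product of $w$ with any function of the signs of the $p_l$ is smooth, with bounded derivatives. Hence so are the contributions of each slot to $f$ and $g$. Enumerate the slots, and take $\omega$ so small that the $j$th contribution has $C^j$ norm at most $2^{-j}$. Then $f$ and $g$ have the stated regularity. Moreover $w>0$ almost everywhere.

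For $\gamma\in\Gamma$ we have $\tr(g\gamma)\leq2G(g)$. Where $w>0$, equality forces $\gamma$ to have the same diagonal as $\Sigma^2$. Since $\varepsilon^2I\leq\gamma\leq I$, it then forces $\gamma=\Sigma^2$. By Theorem \ref{rep},
\begin{equation}\label{reward}
J(x;v)=\max_{P\in\cP}E_P\int_0^T\Big(\tr(g\gamma_t)-2G(g)-w\,(v_t-\beta)^2\Big)dt\leq0,
\end{equation}
where the coefficients are evaluated at $(t,X_t)$.

The value is $0$. Indeed, use $v=0$ before $t_m$ and the Lipschitz feedback $\beta(t,X_t)$ afterwards; this control is admissible. Take for $P$ the law of $M$ when all coordinates are slow and driftless before $t_m$ and \eqref{main} holds afterwards. The integrand in \eqref{reward} vanishes after $t_m$, so $J(x;v)\geq-Ct_m$.

Suppose that $v$ is optimal at $x$, and let $P$ attain the maximum in \eqref{reward}. By Theorem \ref{krylov}(i), $w(t,X_t)>0$, $dt\times P$-a.e. Hence $v_t=\beta(t,X_t)$ and $\gamma_t=\Sigma(t,X_t)^2$, $dt\times P$-a.e. So $X$ is a weak solution of \eqref{main}, with $M=B$ and $W=\int\Sigma^{-1}dB$. But $X_t=x+e_1\int_0^tv_rdr+B_t$ is adapted to the completed filtration of $B$. This contradicts Proposition \ref{hidden}.
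\end{proof}

\begin{remark}
The last argument shows more: no pair $(P,v)$, with $P\in\cP$ and $v$ merely progressive on $\Omega$, gives the expectation in \eqref{reward} the value $0$. On the other hand, $u\equiv0$ is a classical solution of \eqref{bellman}, and every weak solution of \eqref{main} earns the reward $0$ in its own filtration. The obstruction is only that the optimal state cannot be recovered from $B$.
\end{remark}

Theorems \ref{exist} and \ref{nonexist} together give the following.

\begin{corollary}
Let $\kappa_n^*$ be the supremum of the $\kappa$ such that every problem with $n$-dimensional state that satisfies (H1), (H2) and $\kappa(G)<\kappa$ has an optimal control at every point. Then
\[
\kappa_1^*=\infty,\qquad\kappa_2^*>1,\qquad1<\kappa_n^*\leq\varepsilon_0^{-2}\ \text{ for }n\geq3,\qquad\lim_{n\to\infty}\kappa_n^*=1 .
\]
\end{corollary}

Whether $\kappa_2^*$ is finite remains open. The construction above needs two registers in addition to the hidden coordinate.

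\end{document}
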